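# Optimality of the Junction Tree LP for MAP Inference of Large Output Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

In Structured Prediction, the factor tables of a graphical model are often fixed after training, and only the unary scores change between MAP queries. For several special tables this permits Linear Programming (LP) formulations much smaller than the standard one, which matters when the number $k$ of labels is large. In this paper, we determine how far such compression can go in general. For every factor graph of treewidth $\mathrm{tw}$, we show that there are fixed tables for which every exact LP needs $k^{\mathrm{tw}+1-o(1)}$ inequalities, even if it is designed with full knowledge of the tables. The junction tree LP therefore has the optimal exponent on every graph. In addition, we find the complete tradeoff between size and accuracy for a single factor of order $m$: the optimal exponent for approximation ratio $\gamma$ is $\lceil m/\gamma\rceil$. Both results are unconditional.

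## 1 Introduction

*Maximum-a-Posteriori (MAP) inference* asks for the assignment of highest score in a graphical model. The score is a sum of unary terms and of *factors* that couple several variables. In many applications the factors are learned once, and each test input enters only through the unary terms.

LP relaxations are a standard tool for this task, but they scale poorly with the number $k$ of labels per variable. The usual relaxation spends $k^2$ variables on a pairwise factor, and tightening it with triplets costs $k^3$ per triplet [4]. The exact junction tree LP [2] has $O(k^{\mathrm{tw}+1})$ variables on a fixed graph of treewidth $\mathrm{tw}$.

Huang et al. [1] address this growth by preprocessing the factors. Their GDMM algorithm uses pre-built data structures to work on a small part of the LP, and it is fast when its messages stay sparse. For piecewise linear tables, one can even replace the LP in advance by a smaller equivalent one [3]. This leads to the question studied here: if we may preprocess the factors without limit, how small an LP can answer all later queries?

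Our contribution has two parts. First, we show that for *every* factor graph the worst-case answer is $k^{\mathrm{tw}+1-o(1)}$. This holds although a query has only $O(k)$ parameters. Second, for a single factor of order $m$, we show that relaxations of size $O(k^t)$ achieve ratio $m/t$, while any smaller constant ratio requires size $k^{t+1-o(1)}$.

## 2 Related Work

Existing evidence that treewidth cannot be beaten either loses in the exponent or concerns other models. Marx [5] gives a running time lower bound with exponent of order $\mathrm{tw}/\log \mathrm{tw}$ under the Exponential Time Hypothesis. Komarath, Pandey and Rahul [6] obtain the exact exponent $\mathrm{tw}+1$ for *monotone arithmetic circuits* that take all table entries as inputs. For LPs over binary variables, bounds $2^{\Omega(\mathrm{tw})}$ are known for proper minor-closed classes [7] and for specially constructed instances [8].

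The size of an LP is governed by the nonnegative rank of a slack matrix [9]. *Lifting theorems* [10, 11, 12] turn Sherali–Adams gaps into bounds on this rank, but their hard objectives vary the factor tables. Reductions to a fixed constraint graph give exponential bounds for stable set polytopes [13, 14, 15]. The usual reduction creates a new label for each table entry, which raises the domain size to a power and so loses a constant factor in the exponent. A nearly tight polynomial bound was recently obtained for the spanning tree polytope [16].

With fixed tables, a single pairwise hard constraint corresponds to the *edge polytope* of a bipartite graph. The published bounds we know for it are $\Omega(k\log k)$ [17] and $O(k^2/\log k)$ [18], and Hrubeš and Talebanfard [19] ask about the exponent. This is the smallest case of our problem. Our subject is the exponent on all graphs, where the lower bound has to count $\mathrm{tw}+1$ variables at once even if no three of them are pairwise adjacent.

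## 3 Construction

We first define the relaxations under study (Sec. 3.1). We then describe a gadget on one edge (Sec. 3.2), and place copies of it on an arbitrary factor graph (Sec. 3.3).

### 3.1 LP Relaxations for Pre-built Factors

Consider a factor graph with a set $\mathcal V$ of $m$ variables and at least one factor, where all factors have order at least two. Its *interaction graph* $G$ joins two variables if they share a factor, and $\mathrm{tw}$ is the treewidth of $G$. Each variable takes a label in $[k]$. Each factor $f$ has a fixed table $\theta_f$ with entries in $\mathbb R\cup\{-\infty\}$. A query consists of unary scores $u_v\in\mathbb R^k$, and

$$\mathrm{score}_u(x)=\sum_{v}u_v(x_v)+\sum_f\theta_f(x_f),\qquad \mathrm{MAP}(u)=\max_x \mathrm{score}_u(x).$$

An assignment is *allowed* if its score is finite. We assume that one exists.

A *relaxation* for the tables consists of a polyhedron $\mathcal P$, a point $z(x)\in\mathcal P$ for each allowed $x$, and an affine function $\mathrm{obj}_u$ for each query, such that

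$$\mathrm{obj}_u(z(x))=\mathrm{score}_u(x).$$

Its value is $\mathrm{LP}(u)=\sup_{\mathcal P}\mathrm{obj}_u$, and it is *exact* if $\mathrm{LP}(u)=\mathrm{MAP}(u)$ for all $u$. Its *size* is the number of inequalities defining $\mathcal P$. Equations, auxiliary variables and construction time are free, and $\mathcal P$ may depend on all the tables jointly.

### 3.2 A Gadget for a Factor of Large Domain

Fix $\epsilon\in(0,1/2)$, a prime $q\ge1/\epsilon$ and a large integer $d$. Put

$$H=\lceil16/\epsilon\rceil,\quad L=4Hd^2+1,\quad s=d^3,\quad r=24s,\quad n=16rL. \tag{1}$$

A *point* is a tuple $b=(b_1,\dots,b_L)$ with $b_i\in\mathbb F_q^n$. A *system* is a tuple $\sigma=(A_i,c_i)_{i\le L}$ with $A_i\in\mathbb F_q^{r\times n}$ and $c_i\in\mathbb F_q^r$. Write $\mathrm{Sol}(\sigma)=\{b: A_ib_i=c_i\text{ for all }i\}$.

The gadget has a *system end* holding a system $\sigma$ and a *point end* holding a point $b$. It is *compatible* if $b\in\mathrm{Sol}(\sigma)$. A *key* is another system $\phi=(P_i,p_i)_{i\le L}$. Given a key,

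- the point end *wins* if $b\in\mathrm{Sol}(\phi)$;
- the system end *wins* if $\mathrm{Sol}(\sigma)\cap\mathrm{Sol}(\phi)=\emptyset$.

The two ends of a compatible gadget never both win. Compatibility does not involve the key, so it can be stored in a table. Whether an end wins depends only on its own value and the key, so it can be stored in a unary score.

### 3.3 Assembling Gadgets on a Factor Graph

A *bramble* $\mathcal B$ is a family of nonempty connected vertex sets of $G$, any two of which intersect or are joined by an edge. Suppose $M=|\mathcal B|\ge2$. For distinct $B,B'\in\mathcal B$, some edge has one endpoint in $B$ and the other in $B'$. Indeed, if they share a vertex, that vertex has a neighbor in one of them. We place two kinds of gadgets on edges of $G$.

**Links.** For each $B$, choose a spanning tree of $G[B]$ with root $\rho_B$. Each tree edge gets a gadget, with the system end at the parent and the point end at the child. The set $B$ *owns* the system end.

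**Contests.** Each pair $\{B,B'\}$ gets a gadget on an edge joining them, oriented arbitrarily. Each of the two sets owns the end on its side.

Let $N$ be the number of gadgets. Let $\Omega_v$ be the set of joint values of the ends located at $v$, and let $\Phi$ be the set of vectors with one key per gadget. A configuration $\omega\in\prod_v\Omega_v$ is *compatible* if all its gadgets are.

Given $\phi\in\Phi$ and $v\in B$, let $X_{B,v}$ indicate that all ends at $v$ owned by $B$ win. For $v\ne\rho_B$, let $Y_{B,v}$ indicate that the point end of the link of $B$ entering $v$ wins. Define

$$\mathrm{val}(\omega;\phi)=\sum_{B\in\mathcal B}\Big(X_{B,\rho_B}-\sum_{v\in B\setminus\{\rho_B\}}(1-X_{B,v})(1-Y_{B,v})\Big). \tag{2}$$

**Tables and queries.** Choose maps $\omega_v:[k]\to\Omega_v$, and write $\omega(x)=(\omega_v(x_v))_v$. Assign each gadget to a factor containing its edge. Set $\theta_f(x_f)=0$ if all gadgets assigned to $f$ are compatible, and $\theta_f(x_f)=-\infty$ otherwise. For fixed $\phi$, each term of (2) depends on one variable. Collecting terms gives a query $u^\phi$ with integer entries in $[-M,M]$ such that

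$$\mathrm{score}_{u^\phi}(x)=\mathrm{val}(\omega(x);\phi)\quad\text{for all allowed }x.$$

## 4 Size Analysis

Throughout, the factor graph is fixed and $k$ grows.

**Theorem 1** (Exact Inference). *For every factor graph there is a constant $C$ with the following property. For all sufficiently large $k$, there are tables with entries in $\{0,-\infty\}$ for which every exact relaxation has size at least*

$$k^{\mathrm{tw}+1}\cdot 2^{-C(\log k)^{5/6}}.$$

*The bound holds even if we only require $\mathrm{LP}(u)\le\mathrm{MAP}(u)+1/C$ for integer queries with entries in $[-C,C]$.*

The junction tree LP is exact for all tables and has size at most $mk^{\mathrm{tw}+1}$ [2]. Hence the optimal exponent is $2$ for trees, $3$ for cycles, $w+1$ for the $w\times w$ grid, and $m$ for complete graphs. Forbidden table entries can be excluded by equations, so the *marginal polytope* of every factor graph also has extension complexity $k^{\mathrm{tw}+1-o(1)}$.

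We say that a relaxation has *ratio* $\gamma$ if $\mathrm{LP}(u)\le\gamma\,\mathrm{MAP}(u)$ for all $u\ge0$.

**Theorem 2** (Approximate Inference). *Consider a single factor of order $m$, and fix $1\le\gamma<m$. Every table with entries in $[0,\infty)\cup\{-\infty\}$ has a relaxation of ratio $\gamma$ and size $O(k^{\lceil m/\gamma\rceil})$. For all sufficiently large $k$, there is a table with entries in $\{0,-\infty\}$ for which every relaxation of ratio $\gamma$ has size at least*

$$k^{\lceil m/\gamma\rceil}\cdot2^{-O((\log k)^{5/6})}.$$

The proofs build on Yannakakis' factorization [9], Razborov's corruption method [21], and the random restriction approach of [10, 11]. They also use bramble duality [20], the density-restoring partitions and extractor estimates of [22, 23], and a variant of Špalek's dual polynomial for OR [24]. Lemma 4 is a one-sided estimate for subspace intersection, a problem whose randomized communication complexity is determined in [25]. Section 6 gives the outline and proves the theorems, and Section 7 proves the lemmas.

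## 5 Conclusions and Future Work

We have shown that knowing the factors in advance does not lower the worst-case exponent of an exact LP on any graph. Compact formulations such as [3] must therefore rely on special tables. Our bounds concern a polyhedron chosen before the query. They are not running time bounds for methods such as GDMM, which choose their active sets after seeing it.

The hard tables come from random sampling, and an explicit choice would be of interest. Some loss against $k^{\mathrm{tw}+1}$ is necessary [18], and we leave open whether it is only polylogarithmic.

## 6 Proof Roadmap

For each allowed assignment, we define one distribution of queries under which it scores about $0$. For each $B\in\mathcal B$, we define another under which it scores about $1$. We show that a dual multiplier of the LP rarely drops when we pass from the first distribution to the second, even after fixing the variables outside $B$. Since any $\mathrm{tw}$ variables miss some set of a suitable bramble, each inequality is useful for at most a $k^{-\mathrm{tw}-1+o(1)}$ fraction of the assignments.

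Unless stated otherwise, expectations, measures and densities refer to uniform distributions. We take $d$ sufficiently large in terms of $\epsilon$, and put $\delta=q^{-d^6}$.

**Lemma 1** (Matching Moments). *There are distributions $\mu_{\rm none}$ on $\{1,\dots,L\}$ and $\mu_{\rm pt}$ on $\{0,\dots,L\}$ with equal moments up to order $2d$, such that $\mu_{\rm pt}(0)\ge1-\epsilon$ and both give mass at least $\epsilon/2$ to $L$.*

For a compatible pair $(\sigma,b)$, we define three distributions of the key, called *states*.

- $\pi_{\rm none}$: draw $j\sim\mu_{\rm none}$ and a uniform $j$-subset $I\subseteq[L]$. Draw all $P_i$ uniformly. Draw $p_i$ uniformly for $i\in I$, and set $p_i=P_ib_i$ for $i\notin I$.
- $\pi_{\rm pt}$: do the same with $j\sim\mu_{\rm pt}$.
- $\pi_{\rm sys}$: proceed as in $\pi_{\rm none}$, with one change at $i=\min I$. Draw independent uniform nonzero $\lambda,\lambda'\in\mathbb F_q^r$, and draw $P_i$ uniformly subject to $\lambda^TP_i=\lambda'^TA_i$.

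We identify a state with its density $\pi(\sigma,b;\phi)$, and set it to zero on incompatible pairs. On compatible pairs,

$$\epsilon/2\le\pi_{\rm none},\pi_{\rm pt}\le q^{rL},\qquad \pi_{\rm sys}\le q^{rL+n}. \tag{3}$$

**Lemma 2** (Outcomes). *For each compatible pair, each of the following has probability at least $1-\epsilon$: neither end wins under $\pi_{\rm none}$; the point end wins under $\pi_{\rm pt}$; the system end wins under $\pi_{\rm sys}$.*

The next two lemmas compare states through the inequality

$$\mathbb E[\alpha\beta\pi']\ge(1-\epsilon)\,\mathbb E[\alpha\beta\pi]-\delta. \tag{4}$$

Here one end has an arbitrary fixed value. The expectation is over the key and the other end, which we call *hidden*. The functions $\alpha$ of the key and $\beta$ of the hidden end are arbitrary, with values in $[0,1]$.

**Lemma 3** (Hidden Point). *If the point end is hidden, then (4) holds for $(\pi,\pi')=(\pi_{\rm none},\pi_{\rm pt})$ and for $(\pi,\pi')=(\pi_{\rm pt},\pi_{\rm none})$.*

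**Lemma 4** (Hidden System). *If the system end is hidden, then (4) holds for $(\pi,\pi')=(\pi_{\rm none},\pi_{\rm sys})$.*

We now pass to the whole graph. Let $\Pi_0(\omega;\phi)$ be the product density with all links in state $\pi_{\rm pt}$ and all contests in state $\pi_{\rm none}$. Obtain $\Pi_B$ from it by putting every gadget with an end owned by $B$ in the state that favors that end. Set

$$\eta=2N^2\epsilon,\qquad\Lambda=q^{N(rL+n)},\qquad D_B=\Pi_B-(1-\eta)\Pi_0 .$$

We take $\epsilon$ small enough that $\eta<1$. By (3), $\Pi_0$, $\Pi_B$ and $|D_B|$ are at most $\Lambda$.

**Lemma 5** (Assembly).

*(a) For compatible $\omega$ and every $\phi$, we have $-N\le\mathrm{val}(\omega;\phi)\le1$.*

*(b) For compatible $\omega$, we have $\mathbb E_\phi[\Pi_0\,\mathrm{val}]\le\eta$ and $\mathbb E_\phi[\Pi_B\,\mathrm{val}]\ge1-\eta$.*

*(c) Fix $\omega_v$ for all $v$ in a set $T$ disjoint from $B$, and let the other coordinates be uniform. For all $[0,1]$-valued functions $\alpha(\phi)$ and $\beta(\omega)$, we have $\mathbb E[\alpha\beta D_B]\ge-2N\delta$.*

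Given $k$, let $d$ be the least integer with $\delta\le k^{-3m-4}$. Put

$$\kappa=k^{m+1},\qquad R=\big\lceil18(2m+3)\Lambda^2\eta^{-2}\ln k\big\rceil .$$

For fixed $\mathcal B$, $\epsilon$ and $q$, we have $d=\Theta((\log k)^{1/6})$ and $n=O(d^5)$. Hence

$$\Lambda,\ R=2^{O((\log k)^{5/6})}. \tag{5}$$

Call a distribution $\nu$ on $\Phi$ *spread* if its density is at most $\kappa$. Say that $\nu$ *exposes* $B$ at $\omega$ if $\mathbb E_{\phi\sim\nu}D_B(\omega;\phi)<-\eta$.

**Lemma 6** (Sampling the Labels). *Let $t\ge1$, and suppose every set of at most $t$ variables meets at most $h<M$ sets of $\mathcal B$. For sufficiently large $k$, there are maps $\omega_v$ such that:*

*(a) at least $k^m/(2\Lambda)$ assignments are allowed;*

*(b) for every spread $\nu$, there are at most $(mR)^{t+1}k^{m-t-1}$ assignments $x$ for which $\nu$ exposes more than $h$ sets at $\omega(x)$.*

The hypothesis forces $t<m$. Both theorems follow from the next statement.

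**Proposition 1.** *Let $\mathcal B,t,h$ be as in Lemma 6, and fix $1\le\gamma<M/h$. For a suitable constant $\epsilon$ and the maps of Lemma 6, every relaxation with $\mathrm{LP}(u^\phi)\le\gamma$ for all $\phi$ has size at least $k^{t+1}2^{-O((\log k)^{5/6})}$.*

**Proof.** Put $\Gamma=\gamma+N$. Since $h\gamma<M$, we can fix $\epsilon$, and hence $\eta$, so small that

$$M(\gamma-1+\eta)<(M-h)\big((1-\eta)(\gamma-2\eta)-\eta\Gamma\big). \tag{6}$$

Let the relaxation have size $S$. By (5), it suffices to refute the assumption

$$S+1<\frac{k^{t+1}}{2\Lambda(mR)^{t+1}}. \tag{7}$$

By LP duality, on $\mathcal P$ the function $\gamma-\mathrm{obj}_{u^\phi}$ is a nonnegative combination of the constant $1$ and the $S$ slacks. Evaluating at $z(x)$ for allowed $x$ gives

$$\gamma-\mathrm{val}(\omega(x);\phi)=\sum_{i=0}^S\alpha_i(\phi)\beta_i(x),\qquad\alpha_i,\beta_i\ge0. \tag{8}$$

Discard terms with $\beta_i\equiv0$, and rescale so that $\max_x\beta_i(x)=1$. Lemma 5(a) then gives $\alpha_i\le\Gamma$. Call $i$ *heavy* if $\mathbb E\alpha_i\ge\Gamma/\kappa$. For heavy $i$, the distribution $\nu_i$ proportional to $\alpha_i$ is spread.

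By (7) and Lemma 6, there is an allowed $x$ such that each of these $\nu_i$ exposes at most $h$ sets at $\omega(x)$. Evaluate all densities at this $\omega(x)$. For heavy $i$, keep $M-h$ unexposed sets and drop the other terms, which are nonnegative. This gives

$$\sum_B\mathbb E[\alpha_i\Pi_B]\ge(M-h)\big((1-\eta)\mathbb E[\alpha_i\Pi_0]-\eta\,\mathbb E\alpha_i\big). \tag{9}$$

Multiply (9) by $\beta_i(x)$ and sum over heavy $i$. By (8) and Lemma 5(b), the left side is at most $M(\gamma-1+\eta)$. For the right side, the sums over all $i$ satisfy

$$\sum_i\beta_i(x)\mathbb E\alpha_i\le\Gamma,\qquad\sum_i\beta_i(x)\mathbb E[\alpha_i\Pi_0]\ge\gamma-\eta .$$

The indices that are not heavy contribute at most $(S+1)\Lambda\Gamma/\kappa\le\Lambda\Gamma/k\le\eta$ to the second sum. So the right side is at least the right side of (6), a contradiction. □

**Proof of Theorem 1.** Seymour and Thomas [20] prove that every graph has a bramble such that no set of at most $\mathrm{tw}$ vertices meets all its members. Apply Proposition 1 to this bramble with $t=\mathrm{tw}$, $h=M-1$ and $\gamma=1+1/M$. The queries $u^\phi$ have integer entries in $[-M,M]$, and $\mathrm{MAP}(u^\phi)\le1$ by Lemma 5(a). Any sufficiently large $C\ge M$ works. □

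**Proof of Theorem 2.** For the lower bound, $G$ is complete, so its $m$ singletons form a bramble. There are no links, and hence $u^\phi\ge0$. A relaxation of ratio $\gamma$ thus has $\mathrm{LP}(u^\phi)\le\gamma$. Apply Proposition 1 with $t=h=\lceil m/\gamma\rceil-1$, which satisfies $1\le t<m/\gamma$.

For the upper bound, let $a=\lceil m/\gamma\rceil$. For each set $T$ of $a$ variables, let $\theta_T(x_T)$ be the largest table entry extending $x_T$. Introduce a distribution $y_T$ on the $x_T$ with $\theta_T(x_T)$ finite, and require these distributions to have common singleton marginals $y_v$. Let $\bar\theta$ be the average over $T$ of $\langle\theta_T,y_T\rangle$. Maximize $\xi+\sum_v\langle u_v,y_v\rangle$ subject to $\xi\le\bar\theta$.

This is a relaxation of size at most $\binom ma k^a+1$: represent $x$ by point masses and $\xi=\theta_f(x)$. For each $T$,

$$\langle\theta_T,y_T\rangle+\sum_{v\in T}\langle u_v,y_v\rangle\le\mathrm{MAP}(u).$$

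Averaging over $T$ and using $\bar\theta\ge0$ gives $\mathrm{LP}(u)\le(m/a)\,\mathrm{MAP}(u)\le\gamma\,\mathrm{MAP}(u)$. □

## 7 Proof of Lemmas

Below, $\chi$ is a fixed nontrivial additive character of $\mathbb F_q$.

**Proof of Lemma 1.** Let $D=2d$ and $\tau_i=1+Hi^2$ for $0\le i\le D$, so that $\tau_D=L$. By Lagrange interpolation, every polynomial $p$ of degree at most $D$ satisfies

$$p(0)=\sum_ia_i\,p(\tau_i),\qquad a_i=\prod_{j\ne i}\frac{\tau_j}{\tau_j-\tau_i}.$$

We have $a_0>0$. For $i\ge1$,

$$|a_i|\le\frac{e^{2/H}}{Hi^2}\prod_{\substack{1\le j\le D\\ j\ne i}}\frac{j^2}{|j^2-i^2|}=\frac{e^{2/H}}{Hi^2}\cdot\frac{2(D!)^2}{(D-i)!(D+i)!}\le\frac4{Hi^2}.$$

So the negative $a_i$ have total absolute value at most $8/H\le\epsilon/2$.

Form one measure with mass $1$ at $0$ and mass $|a_i|$ at $\tau_i$ whenever $a_i<0$. Form another with mass $a_i$ at $\tau_i$ whenever $a_i>0$. They have equal moments of orders $0,\dots,D$. After normalization, the first has mass at least $1-\epsilon/2$ at $0$. Mixing each with the point mass at $L$, with weight $\epsilon/2$, gives $\mu_{\rm pt}$ and $\mu_{\rm none}$. □

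**Proof of Lemma 2.** Under $\pi_{\rm pt}$, the point end wins whenever $I=\emptyset$. Under $\pi_{\rm sys}$, the system end wins whenever $\lambda^Tp_i\ne\lambda'^Tc_i$ for $i=\min I$. This has probability $1-1/q$.

Under $\pi_{\rm none}$, the set $I$ is nonempty, so the point end wins with probability at most $q^{-r}$. The system end wins only if, for some $i\in I$, no solution $y$ of $A_iy=c_i$ satisfies $P_iy=p_i$. There are at least $q^{n-r}$ solutions $y$. The events $P_iy=p_i$ are pairwise independent and have probability $q^{-r}$, so by Chebyshev's inequality they all fail with probability at most $q^{2r-n}$. Finally, $q^{-r}+Lq^{2r-n}\le\epsilon$. □

**Proof of Lemma 3.** Fix $\sigma$ with $\mathrm{Sol}(\sigma)\ne\emptyset$. We may take $b$ uniform on $\mathrm{Sol}(\sigma)$, since returning to the uniform distribution on all points multiplies both expectations in (4) by the same number in $[0,1]$. The set $\mathrm{Sol}(\sigma)$ is a product of $L$ sets, each of size at least $q^{n-r}$.

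Let $w=\pi_{\rm pt}-\pi_{\rm none}$. We prove

$$|\mathbb E[\alpha\beta w]|\le q^{-rL}\,\mathbb E[\alpha\beta]+\delta. \tag{10}$$

This gives both claims, because each state is at least $\epsilon/2$ and $2q^{-rL}\le\epsilon^2$. To prove (10), fix $p=(p_i)_i$. By averaging over level sets, we may assume that $\alpha$ indicates a set of tuples $P=(P_i)_i$ and that $\beta$ indicates a set of points.

*Fourier expansion.* Given $I$, the density of the key is $\prod_{i\notin I}q^r\mathbf 1[p_i=P_ib_i]$. Therefore

$$w=\sum_{\lambda\in(\mathbb F_q^r)^L}\hat w(\lambda)\,\chi\Big(\sum_i\lambda_i^T(p_i-P_ib_i)\Big),$$

where $\hat w(\lambda)$ is the difference, between the two states, of the probability that $I$ avoids $\mathrm{supp}\,\lambda=\{i:\lambda_i\ne0\}$. In particular $|\hat w|\le1$. If the support has size $a$ and $|I|=j$, the avoidance probability is $\binom{L-j}{a}/\binom La$, a polynomial of degree $a$ in $j$. By Lemma 1, $\hat w(\lambda)=0$ when $a\le2d$.

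*Partition.* Every subset of a product of $L$ finite sets splits into a remainder of measure less than $q^{-dn/4}$ and *pieces* with the following property. On each piece, a set of at most $d$ coordinates is fixed, and the marginal on any set $J$ of other coordinates has density at most $q^{n|J|/4}$.

To see this, suppose the current set has measure at least $q^{-dn/4}$. Choose a maximal coordinate set $K$, possibly empty, whose marginal has density at least $q^{n|K|/4}$ at some value. Split off the elements taking that value. All marginal densities of the current set are at most $q^{dn/4}$, so $|K|\le d$. Maximality of $K$ gives the required density bound on the piece. Repeat on the rest.

*One pair of pieces.* Apply the partition to the supports of $\alpha$ and $\beta$. Let $P$ and $b$ be independent and uniform on two pieces, with fixed coordinate sets $K$ and $K'$. If $\hat w(\lambda)\ne0$, then $J=\mathrm{supp}\,\lambda\setminus(K\cup K')$ is nonempty.

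Each term $\lambda_i^TP_ib_i$ with $i\notin J$ depends only on $P$ or only on $b$. Absorb these phases into the marginal densities of $P_J$ and $b_J$ by conditional expectation. The mean of the character then takes the form

$$\mathbb E_{P_J,b_J}\Big[f_1(P_J)f_2(b_J)\,\chi\Big(-\sum_{i\in J}\lambda_i^TP_ib_i\Big)\Big],\qquad\|f_1\|_2^2,\ \|f_2\|_2^2\le q^{n|J|/4},$$

with $P_J$ and $b_J$ now uniform. Distinct values of $b_J$ give distinct characters of $P_J$, and there are at least $q^{(n-r)|J|}$ such values. By Cauchy–Schwarz and Bessel's inequality, the mean has modulus at most

$$q^{n|J|/4-(n-r)|J|/2}\le q^{-n/8}=q^{-2rL}.$$

There are $q^{rL}$ characters, so the mean of $w$ on the pair of pieces has modulus at most $q^{-rL}$. Summing over pairs of pieces gives the first term of (10). By (3), the remainders contribute at most $2q^{rL-dn/4}\le q^{-drL}\le\delta$. □

**Proof of Lemma 4.** Fix $b$. As before, we may condition on compatibility. The $A_j$ are then independent and uniform, and they determine $\sigma$. Condition also on $I$, on $p_j$ for $j\in I$, and on $A_j,P_j$ for $j\ne\min I$. These variables have the same law in both states. It remains to prove, for $\alpha,\beta:\mathbb F_q^{r\times n}\to[0,1]$ and independent uniform $P,A$, that

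$$\mathbb E\Big[\alpha(P)\beta(A)\,q^n\Pr_{\lambda,\lambda'\ne0}[\lambda^TP=\lambda'^TA]\Big]\ge(1-4q^{-s})\,\mathbb E\alpha\,\mathbb E\beta-q^{-s^2}. \tag{11}$$

Note that $q^{-s^2}=\delta$ and $4q^{-s}\le\epsilon$. We may assume $\mathbb E\beta\ge q^{-s^2}$. From now on, $\lambda$ and $\lambda'$ range over all vectors, including zero.

*Step 1: random row spaces rarely concentrate on small sets.* Let $W\subseteq\mathbb F_q^n$ have measure at most $q^{-4s}$, and let $Q$ be a uniform matrix with $n$ columns and $r'\ge12s$ rows. We claim that

$$\Pr_Q\Big[\Pr_\lambda[\lambda^TQ\in W]\ge q^{-2s}\Big]\le q^{-10s^2}. \tag{12}$$

Put $j=r'-2s$. On the event in (12), at least $q^j$ vectors $\lambda$ satisfy $\lambda^TQ\in W$. They form at least $(q^j-q^{j-1})^j\ge q^{(j-1)j}$ linearly independent $j$-tuples. An independent tuple has independent uniform images under $Q$, so the expected number of such tuples is at most $q^{(r'-4s)j}=q^{(j-2s)j}$. Markov's inequality gives the bound $q^{-(2s-1)j}\le q^{-10s^2}$.

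*Step 2: truncation.* Draw $A$ with probability proportional to $\beta(A)$, and let $g$ be the density of $\lambda'^TA$. Its Fourier coefficients satisfy

$$\hat g(z)=\mathbb E_y\,g(y)\chi(-y\cdot z)=\Pr[Az=0]\ge0,\qquad\hat g(0)=1.$$

Let $\psi=g\cdot\mathbf 1[g\le q^{4s}]$. The set $\{g>q^{4s}\}$ has measure at most $q^{-4s}$. By (12), its $g$-mass is at most $q^{-2s}+q^{s^2}q^{-10s^2}\le2q^{-2s}$. Thus

$$|\hat\psi-\hat g|\le2q^{-2s},\qquad|\hat\psi|\le1,\qquad\sum_z|\hat\psi(z)|^2=\mathbb E\psi^2\le q^{4s}. \tag{13}$$

Also $\psi(0)=0$, because $g(0)\ge q^{n-r}>q^{4s}$. The event $\lambda^TP=\lambda'^TA\ne0$ forces $\lambda,\lambda'\ne0$. Hence the left side of (11) is at least

$$\mathbb E\beta\cdot\mathbb E_P\big[\alpha(P)\,\mathbb E_\lambda\psi(\lambda^TP)\big].$$

It suffices to show that $\mathbb E_\lambda\psi(\lambda^TP)\ge1-4q^{-s}$ for all but a $q^{-s^2}$ fraction of the matrices $P$.

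*Step 3: the first half of the rows.* Split $P$ into matrices $P'$ and $P''$ with $12s$ rows each. Except with probability $q^{-2s^2}$, there is a subspace $Z\subseteq\ker P'$ of dimension at most $s$ with

$$\sum_{z\in\ker P'\setminus Z}|\hat\psi(z)|^2\le q^{-6s}. \tag{14}$$

Indeed, suppose there is none. Choosing vectors one at a time shows that the sum of $\prod_{i\le s}|\hat\psi(z_i)|^2$, over linearly independent $s$-tuples in $\ker P'$, exceeds $q^{-6s^2}$. A fixed independent tuple lies in $\ker P'$ with probability $q^{-12s^2}$. By (13), the sum has expectation at most $q^{-8s^2}$, and Markov's inequality applies.

*Step 4: the second half of the rows.* Fix $P'$ and $Z$ satisfying (14). Define the real functions

$$F(y)=\mathbb E_{\lambda}\psi(y+\lambda^TP')=\sum_{z\in\ker P'}\hat\psi(z)\chi(y\cdot z),\qquad F_Z(y)=\sum_{z\in Z}\hat\psi(z)\chi(y\cdot z).$$

By (14) and Parseval's identity, $W=\{|F-F_Z|>q^{-s}\}$ has measure at most $q^{-4s}$. Since $F\ge0$ and $|F_Z|\le q^s$, we have pointwise

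$$F\ge F_Z-q^{-s}-q^s\mathbf 1_W .$$

For every $P''$, (13) and the nonnegativity of $\hat g$ give

$$\mathbb E_\lambda F_Z(\lambda^TP'')=\sum_{z\in Z\cap\ker P''}\hat\psi(z)\ge1-2q^{-s}.$$

By (12), $\Pr_\lambda[\lambda^TP''\in W]<q^{-2s}$ except with probability $q^{-10s^2}$. In that case

$$\mathbb E_\lambda\psi(\lambda^TP)=\mathbb E_\lambda F(\lambda^TP'')\ge1-4q^{-s}.$$

The two exceptional probabilities sum to at most $q^{-s^2}$. □

**Proof of Lemma 5.** (a) There is one penalty term per link, so $\mathrm{val}\ge-N$. The summand of $B$ in (2) is an integer that is at most $1$. Suppose it equals $1$. Then $X_{B,\rho_B}=1$ and all penalties of $B$ vanish.

If a parent has $X=1$, the system end of its link to a child wins. The child then has $Y=0$, and so $X=1$. By induction, all ends owned by $B$ win. This cannot hold for two sets, because they own opposite ends of a contest.

(b) Under either density, Lemma 2 shows that all gadgets have their intended outcomes with probability at least $1-N\epsilon$. Consider this event, and a set $B'$ whose gadgets were not switched in its favor. All its $Y$ indicators equal $1$. Its root owns a losing end, which belongs to a link if $|B'|>1$ and to a contest otherwise. So its summand is $0$. Under $\Pi_B$, the summand of $B$ is $1$.

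Thus on this event $\mathrm{val}=0$ under $\Pi_0$, and $\mathrm{val}=1$ under $\Pi_B$. By (a), the other outcomes change the expectation by at most $(N+1)N\epsilon\le\eta$.

(c) Pass from $\Pi_0$ to $\Pi_B$ in at most $2N$ steps, changing one gadget at a time. A contest of $B$ moves from $\pi_{\rm none}$ to $\pi_{\rm sys}$ or $\pi_{\rm pt}$. A link of $B$ moves from $\pi_{\rm pt}$ to $\pi_{\rm none}$, and then to $\pi_{\rm sys}$. In each step, the end that Lemma 3 or Lemma 4 requires to be hidden is located in $B$, and hence outside $T$.

Condition on all other ends and all other keys, and apply (4). The product of the densities of the other gadgets depends only on the conditioned variables, and has mean at most $1$. So (4) also holds between the two consecutive product densities. Chaining the steps gives

$$\mathbb E[\alpha\beta\Pi_B]\ge(1-\epsilon)^{2N}\mathbb E[\alpha\beta\Pi_0]-2N\delta,$$

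and $(1-\epsilon)^{2N}\ge1-\eta$. □

**Proof of Lemma 6.** Choose all values $\omega_v(a)$, for $v\in\mathcal V$ and $a\in[k]$, independently and uniformly. The expected fraction of allowed assignments is $q^{-NrL}\ge1/\Lambda$. So (a) holds with probability at least $1/(2\Lambda)$.

Call $x$ *bad for $\nu$* if $\nu$ exposes more than $h$ sets at $\omega(x)$. A *sunflower with kernel $T$* is a family of assignments that agree on $T$ and pairwise differ at every variable outside $T$. We first show that, with high probability, no spread $\nu$ has a sunflower of $R$ bad assignments with $|T|\le t$.

*One sunflower.* Fix such a kernel $T$ and a sunflower $x^1,\dots,x^R$. Condition on the common values of the $\omega(x^j)$ on $T$. The configurations $\omega^j=\omega(x^j)$ are then independent and uniform on the set $\Omega'$ of configurations having these values.

A sequence $(\phi_1,\dots,\phi_R)\in\Phi^R$ *flags* $\omega\in\Omega'$ if

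$$\frac1R\sum_{i}D_B(\omega;\phi_i)<-\frac{2\eta}3\quad\text{for some }B\text{ disjoint from }T.$$

The sequence is *selective* if it flags at most a $k^{-2m-2}$ fraction of $\Omega'$. Let $\zeta$ be the fraction of sequences that are selective and flag all of $\omega^1,\dots,\omega^R$. By independence,

$$\mathbb E\zeta\le k^{-(2m+2)R}. \tag{15}$$

Suppose that all $x^j$ are bad for one spread $\nu$, which may depend on the sampled values. Draw the sequence from $\nu^R$. By Hoeffding's inequality, for each $\omega$ and $B$, the empirical mean of $D_B$ differs from its $\nu$-mean by at least $\eta/3$ with probability at most

$$2\exp\big(-R\eta^2/(18\Lambda^2)\big)\le2k^{-2m-3}.$$

Since $T$ meets at most $h$ sets, $\nu$ exposes a set disjoint from $T$ at each $\omega^j$. So all $\omega^j$ are flagged with probability at least $1-2Rk^{-2m-3}\ge3/4$.

Next, fix $B$ disjoint from $T$. Apply Lemma 5(c) with $\alpha$ equal to the density of $\nu$ divided by $\kappa$, and with $\beta$ the indicator of

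$$\{\omega\in\Omega':\mathbb E_{\phi\sim\nu}D_B(\omega;\phi)<-\eta/3\}.$$

It shows that this set has measure at most $6N\kappa\delta/\eta\le(6N/\eta)k^{-2m-3}$. The expected flagged fraction of $\Omega'$ is therefore at most

$$M(6N/\eta+2)\,k^{-2m-3}\le k^{-2m-2}/4 .$$

By Markov's inequality, the sequence is selective with probability at least $3/4$.

Both properties thus hold with $\nu^R$-probability at least $1/2$. Since $\nu^R$ has density at most $\kappa^R$, we obtain $\zeta\ge\kappa^{-R}/2$. This conclusion does not involve $\nu$. By (15), it has probability at most $2k^{-(m+1)R}$.

*All sunflowers.* There are at most $2^mk^{mR}$ choices of kernel and sunflower. The total failure probability is at most $2^{m+1}k^{-R}<1/(2\Lambda)$. We can therefore fix maps for which (a) holds and no such bad sunflower exists.

*Counting.* Fix a spread $\nu$ and a partial assignment on a set $T$ with $|T|\le t$. Among its bad extensions, take a maximal sunflower with kernel $T$. It has fewer than $R$ members. By maximality, and since $T\ne\mathcal V$, every bad extension agrees with a member at some variable outside $T$. So the bad extensions are covered by at most $mR$ partial assignments on $|T|+1$ variables.

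Start from the empty assignment and apply this $t+1$ times. All bad assignments are then covered by at most $(mR)^{t+1}$ partial assignments on $t+1$ variables. Each has $k^{m-t-1}$ extensions, which proves (b). □
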